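\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Gradient Bias Bound\\ for Bi-level Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-level score matching (BiSM)~\cite{bao} trains energy-based latent variable models by differentiating through $N$ steps of an inner gradient descent. Its main guarantee says that the bias of the resulting gradient is at most $(A+BN)\kappa^N\norm{\phi^0-\phi^*}+C\kappa^N$. Existing proofs of this bound first estimate derivatives of the inner iterates recursively and then transfer the estimates to the objective. We give a proof that needs neither stage. When the inner variable is measured from its minimizer, the inner update and the gap in the objective both vanish at the origin for every value of the parameter. One application of the chain rule then writes the bias as $N+2$ terms, each of order $\kappa^N$, and the bound is their sum. The proof keeps the original assumptions and recovers the original rate and constants. On a scalar example its bound holds with equality.
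\end{abstract}

\section{Introduction}

Score matching~\cite{hyvarinen} fits an energy-based model without evaluating its normalizing constant. With latent variables, the score of the visible variables involves an intractable posterior. Bao et al.~\cite{bao} replace this posterior by a variational one, which is fitted in an inner optimization problem. They estimate the gradient of the outer objective by unrolling~\cite{metz}, that is, by backpropagating through a finite number of inner steps.

The main theoretical result about this estimator is Theorem~2 of~\cite{bao}: its bias decays geometrically in the number of steps. The original proof solves three recursive inequalities, one of them for a second derivative of the iterates. The simplest route we know is that of Grazzi et al.~\cite{grazzi}, whose central estimate has a recent treatment by Mehmood, Knoll and Ochs~\cite{mko}. It subtracts the implicit Jacobian from the unrolled one, derives and solves a recursive inequality for the difference, and converts the result into a bound on the gradient. These proofs differentiate two large quantities and then look for cancellation. This suggests a question:

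\begin{center}
\emph{Can the cancellation be made before differentiating,\\ so that the chain rule alone gives the bound?}
\end{center}

In this paper we show that it can. We rewrite the gap between the unrolled and the exact objective as a composition of maps that send $0$ to $0$ for every parameter value. The parameter derivative of such a map is at most a constant times the size of its input. An inner step in the middle of the computation therefore contributes little: the earlier steps have shrunk its input, and the later steps shrink its effect. This gives the theorem at full strength (Theorem~\ref{thm:main}) and the logarithmic unrolling depth (Corollary~\ref{cor:depth}). The bound and the device of moving an equilibrium to the origin are both known. Our contribution is the shorter proof that the device allows.

\section{Preliminaries}

This section recalls the setting of~\cite{bao}. Vectors carry the Euclidean norm, and linear and bilinear maps carry the operator norm.

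\paragraph{Bi-level score matching}
Let $\theta\in\Theta$ parameterize an unnormalized density $\tilde p(v,h;\theta)$, and let $\phi\in\Phi$ parameterize a variational posterior $q(h\mid v;\phi)$. BiSM solves
\[
\min_{\theta\in\Theta}J(\theta,\phi^*(\theta)),\qquad
\phi^*(\theta)=\operatorname*{arg\,min}_{\phi\in\Phi}G(\theta,\phi).
\]
Here $J$ is a score matching loss with $\tilde p/q$ in place of the marginal density, and $G$ is a divergence from $q$ to the model posterior. If $q$ equals that posterior, then $\tilde p/q$ is the unnormalized marginal and $J$ is the usual loss. This substitution is Theorem~1 of~\cite{bao}. Below, $J$ and $G$ denote the objectives on a fixed minibatch, written $\hat{\mathcal J}_{Bi}$ and $\hat{\mathcal G}$ in~\cite{bao}. Their probabilistic form plays no further role.

\paragraph{Gradient unrolling}
Given a step size $\alpha>0$ and a starting point $\phi^0\in\Phi$ that does not depend on $\theta$, put
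\[
T(\theta,\phi)=\phi-\alpha\nabla_\phi G(\theta,\phi),\qquad
\phi^{n+1}(\theta)=T(\theta,\phi^n(\theta)).
\]
The \emph{gap} after $N$ steps is
\[
\Delta_N(\theta)=J(\theta,\phi^N(\theta))-J(\theta,\phi^*(\theta)).
\]
Its total derivative $d\Delta_N/d\theta$ is the bias of the unrolled gradient.

\paragraph{Assumptions}
We use the four hypotheses of~\cite[Theorem~2]{bao}.
\begin{enumerate}
\item[(A1)] The sets $\Theta$ and $\Phi$ are compact and convex.
\item[(A2)] On an open set $\Omega\supset\Theta\times\Phi$, the function $J$ is $C^2$ and $G$ is $C^3$.
\item[(A3)] For each $\theta\in\Theta$, the function $G(\theta,\cdot)$ is strongly convex on $\Phi$.
\item[(A4)] For all $\theta\in\Theta$ and $\phi^0\in\Phi$, the iterates and the minimizer lie in $\Phi$.
\end{enumerate}
As in~\cite{bao}, (A3) is taken to mean that $\nabla^2_\phi G$ is positive definite on $\Theta\times\Phi$.\footnote{This follows from the usual definition when $\Phi$ has an interior point. Sets of lower dimension can be treated inside their affine hulls. Doing so leaves the iterates unchanged, because (A4) makes $\nabla_\phi G$ parallel to the affine hull of $\Phi$.} By compactness, its eigenvalues there lie in an interval $[\mu,\Lambda]$ with $\mu>0$. Throughout, we fix
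\begin{equation}\label{eq:kappa}
0<\alpha<2/\Lambda,\qquad \kappa\in(0,1),\qquad \kappa\ge\max\{1-\alpha\mu,\ \alpha\Lambda-1\}.
\end{equation}
Such a $\kappa$ exists for every such $\alpha$. When $\alpha\le1/\Lambda$, the maximum equals $1-\alpha\mu$, the rate obtained in~\cite{bao}.

Every proof of the theorem starts from the following standard facts, which we prove for completeness.

\begin{lemma}[Contraction and smoothness, proof in Appendix~\ref{app:setup}]\label{lem:setup}
Under (A1)--(A4) and~\eqref{eq:kappa}, we have $\norm{\partial_\phi T}\le\kappa$ on $\Theta\times\Phi$. The minimizer $\phi^*$ is $C^2$ and satisfies $T(\theta,\phi^*(\theta))=\phi^*(\theta)$.
\end{lemma}

\section{Method}

\subsection{Centering at the Minimizer}

For $F\in\{T,J\}$, define the \emph{centered map}
\begin{equation}\label{eq:center}
F^\circ(\theta,u)=F(\theta,\phi^*(\theta)+u)-F(\theta,\phi^*(\theta)).
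\end{equation}
Since $\phi^*$ is a fixed point of $T$, the errors $u_n=\phi^n-\phi^*$ and the gap are computed by
\begin{equation}\label{eq:program}
u_0=\phi^0-\phi^*(\theta),\qquad u_{n+1}=T^\circ(\theta,u_n),\qquad \Delta_N=J^\circ(\theta,u_N).
\end{equation}
The purpose of this rewriting is that $F^\circ(\theta,0)=0$ \emph{for every} $\theta$.

The centered maps are $C^2$ on the compact set $K=\{(\theta,\phi-\phi^*(\theta)):\theta\in\Theta,\ \phi\in\Phi\}$. Hence there are positive constants $S,M,L_T,L_J$ such that, on $K$,
\begin{equation}\label{eq:constants}
\norm{d\phi^*/d\theta}\le S,\qquad \norm{\partial_uJ^\circ}\le M,\qquad
\norm{\partial_u\partial_\theta F^\circ}\le L_F\quad(F=T,J).
\end{equation}

\subsection{Bias of the Unrolled Gradient}

\begin{theorem}[Gradient bias, proof in Appendix~\ref{app:main}]\label{thm:main}
Assume (A1)--(A4) and~\eqref{eq:kappa}. For all $\theta\in\Theta$, $\phi^0\in\Phi$ and $N\ge0$,
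\[
\left\lVert\frac{d}{d\theta}J(\theta,\phi^N(\theta))-\frac{d}{d\theta}J(\theta,\phi^*(\theta))\right\rVert
\le(A+BN)\,\kappa^N\norm{\phi^0-\phi^*(\theta)}+C\kappa^N,
\]
where $A=L_J$, $B=ML_T/\kappa$ and $C=MS$ do not depend on $\theta$, $\phi^0$ or $N$.
\end{theorem}

The three constants correspond to the places where $\theta$ enters~\eqref{eq:program}. It enters once through the objective, which gives $A$, once through each of the $N$ steps, which gives $BN$, and once through $u_0$, which gives $C$. Appendix~\ref{app:constants} checks that the explicit constants of~\cite{bao} are admissible values of $A$, $B$ and $C$.

The convergence analysis in~\cite[Corollary~3]{bao} uses the theorem to choose the depth $N$. That choice follows directly.

\begin{corollary}[Logarithmic depth, proof in Appendix~\ref{app:depth}]\label{cor:depth}
Let $D=\bigl(A+B/(1-\sqrt\kappa)\bigr)\operatorname{diam}\Phi+C$ and $\delta>0$. Under the assumptions of Theorem~\ref{thm:main}, the bias has norm at most $\delta$ whenever $N\ge2\log(D/\delta)/\log(1/\kappa)$.
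\end{corollary}

\section{Related Work}

The convergence of differentiated fixed-point iterations was established by Gilbert~\cite{gilbert} and Griewank et al.~\cite{griewank}. Grazzi et al.~\cite[Proposition~2.1 and Theorem~2.1]{grazzi} gave a non-asymptotic bound of the form in Theorem~\ref{thm:main} for general contractions. Mehmood, Knoll and Ochs~\cite[Theorem~7]{mko} prove the Jacobian part from two lemmas, one bounding a forcing term and one solving a scalar recursion. Our $\partial_\theta T^\circ(\theta,u_n)$ is their forcing term, so the underlying small quantity is the same. We obtain it as a partial derivative that vanishes at the origin, and the same one-line estimate handles the objective. Table~\ref{tab:compare} compares the steps.

\begin{table}[ht]
\centering
\caption{Steps needed for the gradient bound, beyond Lemma~\ref{lem:setup} and mean value estimates.}
\label{tab:compare}
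\smallskip
\begin{tabular}{lccc}
\toprule
 & \cite{bao} & \cite{grazzi,mko} & This paper\\
\midrule
Differentiating the fixed-point equation & yes & yes & no\\
Recursive inequalities for derivatives of iterates & three & one & none\\
Second derivatives of iterates & yes & no & no\\
Separate transfer from iterates to objective & yes & yes & no\\
Backpropagation formula over $N$ steps & no & no & once\\
\bottomrule
\end{tabular}
\end{table}

The backpropagation formula is standard in bi-level optimization~\cite{shaban,ji}. In the original coordinates its last terms do not tend to zero, so the sum must be compared with the implicit gradient. In centered coordinates every term is already of order $\kappa^N$.

Centering has three close precedents. Scieur et al.~\cite{scieur} obtain the Jacobian error from a closed formula for $\phi^N-\phi^*$, for quadratic inner problems whose Hessian commutes with its parameter derivative. Equation~\eqref{eq:program} is a nonlinear substitute for that formula. In stability theory, it is classical to move a parameter-dependent equilibrium to the origin and use a bound of the form $\norm{\partial_\theta F^\circ}\le L\norm{u}$~\cite[Section~9.6]{khalil}. Finally, Bao et al.~\cite{bao} use the fact that the gap vanishes when the iteration starts at the minimizer. They apply it to the whole $N$-step map, which is why they need second derivatives of the iterates. We apply it to a single step.

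\section{Example}

A scalar problem shows that the proof loses nothing in the worst case. Take $\Theta=[1,2]$, $\Phi=[0,1]$, $0<\alpha\le\frac12$, and
\[
G(\theta,\phi)=\tfrac{\theta}{2}(\phi-\theta+1)^2,\qquad J(\theta,\phi)=(2-\theta)\phi.
\]
Then $\phi^*(\theta)=\theta-1\in\Phi$. Each step is a convex combination of $\phi$ and $\phi^*(\theta)$, so (A1)--(A4) hold. The centered maps are $T^\circ=(1-\alpha\theta)u$ and $J^\circ=(2-\theta)u$, and we may take $\kappa=1-\alpha$, $L_T=\alpha$ and $S=M=L_J=1$. The gap is
\[
\Delta_N(\theta)=(2-\theta)(1-\alpha\theta)^N(\phi^0-\theta+1).
\]
At $\theta=1$, its derivative has absolute value
\[
(1+\alpha N/\kappa)\,\kappa^N\,|\phi^0-\phi^*(1)|+\kappa^N .
\]
Thus Theorem~\ref{thm:main} holds with equality for every $N$ and $\phi^0$. The factor $N$ is the source of the transient growth studied in~\cite{scieur,mko}.

\section{Conclusion and Discussion}

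We proved the gradient bias bound for BiSM by centering the inner variable and applying the chain rule once. After Lemma~\ref{lem:setup}, the argument does not use the fact that $T$ is a gradient step, so it applies to any $C^2$ family of uniform contractions of $\Phi$. It also covers step size schedules (Appendix~\ref{app:constants}). Like the original, it relies on strong convexity of the inner problem, which generally fails when the variational posterior is a neural network.

\section*{Broader Impact}

This work simplifies the proof of an existing guarantee and introduces no new model or training method. Its likely use is in teaching and in checking analyses of unrolled optimization.

\appendix
\section{Proofs and Derivations}

\subsection{Proof of Lemma~\ref{lem:setup}}\label{app:setup}

We use two textbook results. By Banach's theorem, a contraction of a nonempty complete metric space into itself has a unique fixed point. By the implicit function theorem, if a $C^2$ map $g(\theta,\phi)$ vanishes at a point where $\partial_\phi g$ is invertible, then its zero set near that point is the graph of a $C^2$ function of $\theta$.

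\begin{proof}
The symmetric matrix $\partial_\phi T=I-\alpha\nabla_\phi^2G$ has its eigenvalues in $[-\kappa,\kappa]$, so its norm is at most $\kappa$. By convexity of $\Phi$ and (A4), the map $T(\theta,\cdot)$ is a $\kappa$-contraction of $\Phi$ into itself. Its fixed point is a stationary point of the strongly convex function $G(\theta,\cdot)$, and hence equals $\phi^*(\theta)$.

The graph of $\phi^*$ is therefore the compact set $\{\nabla_\phi G=0\}\cap(\Theta\times\Phi)$, so $\phi^*$ is continuous. By the implicit function theorem, near each point of $\Theta$ it agrees with the locally unique $C^2$ solution of $\nabla_\phi G=0$.
\end{proof}

At boundary points of $\Theta$, derivatives of $\phi^*$ are those of this local solution. The local solution is still a fixed point of $T$, so for each $N$ the identities~\eqref{eq:program} hold on an open neighborhood of any $\theta\in\Theta$ and may be differentiated.

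\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $F\in\{T,J\}$ and $(\theta,u)\in K$. Since $F^\circ(\cdot,0)$ vanishes identically, so does $\partial_\theta F^\circ(\cdot,0)$. The segment from $(\theta,0)$ to $(\theta,u)$ lies in $K$ because $\Phi$ is convex. The mean value inequality gives
\begin{equation}\label{eq:small}
\norm{\partial_\theta F^\circ(\theta,u)}\le L_F\norm{u}.
\end{equation}

Now apply the chain rule to~\eqref{eq:program}:
\begin{equation}\label{eq:chain}
\frac{d\Delta_N}{d\theta}
=\partial_\theta J^\circ(\theta,u_N)
+\sum_{n=0}^{N-1}P_{n+1}\,\partial_\theta T^\circ(\theta,u_n)
-P_0\,\frac{d\phi^*}{d\theta},
\end{equation}
where $P_n=\partial_uJ^\circ(\theta,u_N)\,\partial_uT^\circ(\theta,u_{N-1})\cdots\partial_uT^\circ(\theta,u_n)$ has $N-n$ factors $\partial_uT^\circ$. All the points $(\theta,u_n)$ lie in $K$ by (A4), and $\norm{\partial_uT^\circ}=\norm{\partial_\phi T}\le\kappa$ on $K$. Hence $\norm{u_n}\le\kappa^n\norm{u_0}$ and $\norm{P_n}\le M\kappa^{N-n}$. Bounding each term of~\eqref{eq:chain}, with~\eqref{eq:small} for the first $N+1$ of them, we get
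\[
\left\lVert\frac{d\Delta_N}{d\theta}\right\rVert
\le L_J\,\kappa^N\norm{u_0}+N\,ML_T\,\kappa^{N-1}\norm{u_0}+MS\,\kappa^N.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:depth}}\label{app:depth}

\begin{proof}
Put $\rho=\sqrt\kappa$. Then $N\rho^N\le\sum_{k=1}^N\rho^k\le1/(1-\rho)$, and $\norm{u_0}\le\operatorname{diam}\Phi$. Theorem~\ref{thm:main} bounds the bias by $D\rho^N$, which is at most $\delta$ for the stated $N$.
\end{proof}

\subsection{Explicit Constants and Step Size Schedules}\label{app:constants}

This subsection is not needed for Theorem~\ref{thm:main}.

\paragraph{The original constants}
Following~\cite{bao}, let $A_1$ bound the partial derivatives of $J$ up to order two, let $A_2$ bound those of $G$ up to order three, and let $A_3=1/\mu$. Differentiating $\nabla_\phi G(\theta,\phi^*(\theta))=0$ shows that we may take $S=A_2A_3$. From~\eqref{eq:center},
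\[
\partial_uF^\circ=\partial_\phi F,\qquad
\partial_u\partial_\theta F^\circ=\partial_\phi\partial_\theta F+\partial_\phi^2F\,\frac{d\phi^*}{d\theta}.
\]
So we may also take $M=A_1$, $L_J=A_1(1+A_2A_3)$ and $L_T=\alpha A_2(1+A_2A_3)$. Theorem~\ref{thm:main} then gives
\[
A=A_1(1+A_2A_3),\qquad B=A\,\alpha A_2/\kappa,\qquad C=A_1A_2A_3,
\]
which are the values in~\cite[Appendix~A.4]{bao}.

\paragraph{Schedules}
Suppose that step $n$ uses a map $T_n$ with step size $\alpha_n$ and rate $\kappa_n$, satisfying (A4) and~\eqref{eq:kappa}. All these maps fix $\phi^*$, so~\eqref{eq:chain} holds with $T_n^\circ$ at step $n$. Writing $\Pi=\prod_{n<N}\kappa_n$, the same estimate of each term gives
\[
\left\lVert\frac{d\Delta_N}{d\theta}\right\rVert
\le\Bigl(L_J+M\sum_{n<N}\frac{L_{T_n}}{\kappa_n}\Bigr)\,\Pi\,\norm{\phi^0-\phi^*(\theta)}+MS\,\Pi .
\]

\end{document}
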